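# A Short Convergence Proof for Dynamic Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic stochastic approximation (DSA) method of Lan and Zhou finds an $\epsilon$-solution of a three-stage convex stochastic program with conic constraints from $\mathcal O(1/\epsilon^4)$ scenarios, and from $\mathcal O(1/\epsilon^2)$ scenarios if the costs are strongly convex. We give a short, self-contained proof of these results and of their extension to any number of stages. The algorithm and its stepsizes are unchanged. One summation by parts controls the bias, the variance, the objective error and the infeasibility in both settings. The proof needs no gap functions, no auxiliary sequence of iterates and no Lipschitz estimates for the value functions.

## 1 Introduction

In multi-stage stochastic optimization, decisions alternate with observations, and each decision restricts the next one. We study the problem given, for $t=1,\dots,T$ with $T\ge2$, by

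$$
V^t(u,\xi^{[t]}):=\min\big\{h^t(x,c^t)+v^{t+1}(x,\xi^{[t]}) : A^tx-b^t-B^tu\in K^t,\ x\in X^t\big\},\tag{1.1}
$$

where $v^{T+1}:=0$ and

$$
v^{t+1}(x,\xi^{[t]}):=F^t(x,c^t)+\mathbb E\big[V^{t+1}(x,\xi^{[t+1]})\mid \xi^{[t]}\big],\qquad t<T.\tag{1.2}
$$

The sets $X^t$ are compact and convex, and the $K^t$ are closed convex cones. The costs $h^t$ and $F^t$ are finite, closed and convex on $X^t$. We access $h^t$ through prox-mappings and $F^t$ through subgradients; in the basic model $F^t=0$. The data $\xi^t=(A^t,b^t,B^t,c^t)$ may depend on the history $\xi^{[t-1]}=(\xi^1,\dots,\xi^{t-1})$. The first stage is deterministic with $B^1=0$, and $V^1$ is the optimal value.

A random point $\bar x\in X^1$ is an **$\epsilon$-solution** if, for some random vector $\delta$,

$$
\mathbb E[h^1(\bar x,c^1)+v^2(\bar x,\xi^1)]-V^1\le\epsilon,\qquad A^1\bar x-b^1-\delta\in K^1\ \text{a.s.},\qquad \mathbb E\|\delta\|\le\epsilon .\tag{1.3}
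$$

The classical approach samples a scenario tree [11] and then solves the sampled problem by decomposition, for example by stochastic dual dynamic programming [10]. Stochastic approximation [8] avoids storing the samples. Lan and Zhou [6] extended it to $T\ge3$ by nesting inexact versions of the primal-dual method of Chambolle and Pock [1]. Their main results [6, Theorems 12, 19 and 22] state that this method, DSA, computes an $\epsilon$-solution within explicit iteration limits. These limits amount to $\mathcal O(\epsilon^{-2(T-1)})$ scenarios, or $\mathcal O(\epsilon^{-(T-1)})$ under strong convexity.

DSA is reviewed in [5, Section 7]. Zhang and Jaillet [13] analyze a different method, for stages coupled through the objective. Lu and Yang [7] give a very short analysis of the deterministic primal-dual method, in which biased random subgradients do not arise. We know of no proof for DSA shorter than the original one.

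That proof bounds the expectations of two gap functions, each a maximum over comparison points. Since the maximizer depends on the noise, it needs the auxiliary iterates of [8]. It also uses Lipschitz continuity of the value functions to pass from one iterate to the next, and it repeats the analysis under strong convexity. Three observations remove these steps.

First, the bias passed to the preceding stage depends only on the *mean* of the computed multiplier. The Lagrangian is affine in the multiplier, so nonrandom comparison points suffice. Second, the primal step uses an old subgradient and an extrapolated multiplier in place of the current ones. The two errors have small partial sums, and one summation by parts handles both, with or without strong convexity. Third, near-feasibility follows by averaging the optimality conditions of the dual steps.

The ingredients have precedents. Treating a late gradient as a prediction whose errors telescope is the "delay as optimism" idea of Flaspohler et al. [2], and our summation is modelled on analyses of optimistic mirror descent [4, 9]. That an approximate dual solution gives an approximate subgradient is the principle behind inexact cuts [12, 3]. From [6] we keep the algorithm, the stepsizes, the allowance of $\epsilon/T$ per stage, the vector $\delta$, and the idea of bounding multipliers by comparison with a saddle point. Our contribution is the shorter proof that results. It invokes no result from these papers.

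Section 2 contains the main argument and treats convex objectives. Section 3 substitutes the strongly convex stepsizes. Section 4 checks that the iteration limits of [6] meet our requirements once a misprinted exponent is corrected, and shows that this correction is necessary. Section 5 concludes.

### 1.1 Notation and terminology

Each set $X$ carries a continuously differentiable, strongly convex function $\omega$ and an arbitrary norm, with dual norm $\|\cdot\|_*$. We scale the norm so that the modulus of $\omega$ is one. Thus

$$
P(x,x'):=\omega(x')-\omega(x)-\langle\nabla\omega(x),x'-x\rangle\ge\tfrac12\|x'-x\|^2 .
$$

We write $\Omega^2:=\max_{x,x'\in X}P(x,x')$ and assume $\Omega>0$. Multipliers and constraint residuals carry the Euclidean norm, operator norms are the induced ones, and $K_*$ is the dual cone of $K$. A vector $g$ is an $\epsilon$-subgradient of $v$ at $x$ if $v(x')\ge v(x)+\langle g,x'-x\rangle-\epsilon$ for all $x'\in X$.

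We say that $h$ has modulus $\mu\ge0$ if $h-\mu\omega$ is convex. This follows from the strong convexity assumption of [6]. If $h$ has modulus $\mu$ and $x^+$ minimizes $h+\langle g,\cdot\rangle+\tau P(x^-,\cdot)$ over a closed convex set, then every $x$ in that set satisfies the usual three-point inequality

$$
h(x^+)-h(x)+\langle g,x^+-x\rangle\le\tau P(x^-,x)-\tau P(x^-,x^+)-(\tau+\mu)P(x^+,x).\tag{1.4}
$$

Indeed, the minimized function equals $\psi+(\tau+\mu)P(x^+,\cdot)$ with $\psi$ convex. The second term has zero gradient at $x^+$, so $x^+$ also minimizes $\psi$. This is (1.4).

## 2 Multi-stage problems with convex objectives

This section describes DSA, proves one estimate for a single stage, and applies it backwards through the stages.

### 2.1 Stage problems and inexact oracles

Fix $t$, $u\in X^{t-1}$ and $\xi^{[t]}$, and drop them from the notation. With $v=v^{t+1}$ and $r=b+Bu$, the Lagrangian of (1.1) is

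$$
L(x,y):=h(x)+v(x)+\langle y,r-Ax\rangle,\qquad (x,y)\in X\times K_*.
$$

As in [6], we assume that the value functions are well defined and finite, and that each stage problem has a saddle point $(x_*,y_*)$:

$$
L(x_*,y)\le V(u)\le L(x,y_*)\qquad\text{for all }(x,y)\in X\times K_*.\tag{2.1}
$$

The value functions are convex, since partial minimization and expectation preserve convexity. All selections and parameters are taken to be measurable, and statements about histories hold almost surely. We let $\ell_t$ bound the dual norms of the subgradients $(F^t)'$.

**Definition.** An *$(\bar\epsilon,M)$-oracle* for $v$ takes any $x\in X$ and, using fresh randomness, returns a vector $G$ such that $\mathbb EG$ is an $\bar\epsilon$-subgradient of $v$ at $x$ and $\mathbb E\|G\|_*^2\le M^2$.

### 2.2 The DSA method

Each stage has a fixed starting point $(x_0,y_0)\in X\times K_*$. The iteration limit $N=N_t\ge1$ and the parameters $w_k>0$, $\tau_k\ge0$, $\eta_k>0$ are set at the start of a call, and may depend on $(u,\xi^{[t]})$. Put $w_0=0$ and $y_{-1}=y_0$.

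**Procedure $\mathrm{DSA}(t,u,\xi^{[t]})$.** For $k=1,\dots,N$, obtain $G_{k-1}=\mathcal G^{t+1}(x_{k-1})$ and compute

$$
\tilde y_k=y_{k-1}+\tfrac{w_{k-1}}{w_k}(y_{k-1}-y_{k-2}),\tag{2.2}
$$

$$
x_k=\operatorname*{argmin}_{x\in X}\ h(x)+\langle G_{k-1}-A^\top\tilde y_k,x\rangle+\tau_kP(x_{k-1},x),\tag{2.3}
$$

$$
y_k=\operatorname*{argmin}_{y\in K_*}\ \langle Ax_k-r,y\rangle+\tfrac{\eta_k}2\|y-y_{k-1}\|^2.\tag{2.4}
$$

Return $(\bar x,\bar y)=W^{-1}\sum_{k=1}^Nw_k(x_k,y_k)$, where $W=\sum_{k=1}^Nw_k$.

**Subroutine $\mathcal G^{t+1}(x)$.** If $t=T$, return $0$. Otherwise draw $\xi^{t+1}$ conditionally on $\xi^{[t]}$, run $\mathrm{DSA}(t+1,x,\xi^{[t+1]})$ to get $\bar y^{t+1}$, and return $(F^t)'(x,c^t)+(B^{t+1})^\top\bar y^{t+1}$.

The method outputs the point $\bar x$ of $\mathrm{DSA}(1,0,\xi^1)$. Only one call per stage is active at any time, so the memory is linear in $T$.

The stepsizes use a positive number $a_t\ge\|A^t\|$, which in [6] equals $\|A^t\|$. They also use $M_{T+1}=0$ and finite numbers $M_t$, possibly depending on $\xi^{[t-1]}$, such that

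$$
\mathbb E\big[\|\mathcal G^t(u)\|_*^2\mid\xi^{[t-1]}\big]\le M_t^2\qquad\text{for all }u\in X^{t-1},\quad t=2,\dots,T.\tag{2.5}
$$

We construct such numbers in Section 2.4.

### 2.3 Basic tools: one estimate for a single stage

Consider one call, with its data fixed. Suppose that $h$ has modulus $\mu\ge0$ and that the $G_k$ come from an $(\bar\epsilon,M)$-oracle for $v$. We require that, for some $\gamma>0$ and all indices in range,

$$
w_{k-1}\le w_k,\qquad w_k\eta_k=\gamma,\qquad w_{k+1}\tau_{k+1}=w_k(\tau_k+\mu),\qquad(\tau_k+\mu)\eta_k\ge2a^2.\tag{2.6}
$$

Define

$$
C:=w_1\tau_1\Omega^2+4M^2\sum_{k=1}^N\frac{w_k}{\tau_k+\mu}.
$$

**Proposition 1.** *Under (2.6), for every $1\le n\le N$ and every nonrandom $(x,y)\in X\times K_*$,*

$$
\mathbb E\Big[\sum_{k=1}^nw_k\big(L(x_k,y)-L(x,y_k)\big)+\frac\gamma2\|y_n-y\|^2\Big]\le\frac\gamma2\|y_0-y\|^2+C+W\bar\epsilon.\tag{2.7}
$$

*Proof.* Let $G_N$ be one further oracle answer at $x_N$, used only in this proof. Put

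$$
e_k:=(G_k-A^\top y_k)-(G_{k-1}-A^\top\tilde y_k),\qquad \zeta_k:=v(x_k)-v(x)-\langle G_k,x_k-x\rangle .
$$

Since $x$ is nonrandom, conditioning on the past gives $\mathbb E\zeta_k\le\bar\epsilon$. By the definition of $L$,

$$
\begin{aligned}
L(x_k,y)-L(x,y_k)={}&\big[h(x_k)-h(x)+\langle G_{k-1}-A^\top\tilde y_k,x_k-x\rangle\big]\\
&+\big[\langle Ax_k-r,y_k-y\rangle\big]+\langle e_k,x_k-x\rangle+\zeta_k .
\end{aligned}
$$

Bound the two brackets by (1.4), applied to (2.3) and (2.4). Then multiply by $w_k$ and sum. To write the result, let

$$
\rho_k:=w_k(\tau_k+\mu),\qquad S_k:=\sum_{j=1}^kw_je_j,\qquad d_k:=x_k-x_{k+1}\ \ (k<n),\qquad d_n:=x_n-x.
$$

The distances to $x$ and $y$ telescope by (2.6). Also $x_j-x=d_j+\dots+d_n$, so $\sum_jw_j\langle e_j,x_j-x\rangle=\sum_k\langle S_k,d_k\rangle$. Hence the quantity inside the expectation in (2.7) is at most

$$
w_1\tau_1\Omega^2+\frac\gamma2\|y_0-y\|^2+\sum_{k=1}^nw_k\zeta_k+\sum_{k=1}^n\Big(\langle S_k,d_k\rangle-\frac{\rho_k}2\|d_k\|^2-\frac\gamma2\|y_k-y_{k-1}\|^2\Big).\tag{2.8}
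$$

By (2.2), the sum $S_k$ telescopes as well:

$$
S_k=H_k-w_kA^\top(y_k-y_{k-1}),\qquad H_k:=w_kG_k-\sum_{j=1}^k(w_j-w_{j-1})G_{j-1}.
$$

Young's inequality and the last condition in (2.6) now give

$$
\langle S_k,d_k\rangle-\frac{\rho_k}2\|d_k\|^2\le\frac{\|S_k\|_*^2}{2\rho_k}\le\frac{\|H_k\|_*^2+w_k^2a^2\|y_k-y_{k-1}\|^2}{\rho_k}\le\frac{\|H_k\|_*^2}{\rho_k}+\frac\gamma2\|y_k-y_{k-1}\|^2 .
$$

So the last sum in (2.8) is at most $\sum_k\|H_k\|_*^2/\rho_k$. The coefficients in $H_k$ have absolute sum $2w_k$, and Minkowski's inequality yields $\mathbb E\|H_k\|_*^2\le4w_k^2M^2$. Taking expectations proves (2.7). These expectations exist because the iterates are bounded, $h$ is bounded below, and the oracle property makes $v$ bounded on $X$. ∎

Three choices of $(x,y)$ give everything we need from a stage. Write

$$
D:=\|y_*-y_0\|,\qquad\beta(s):=\frac{C+\gamma s^2/2}{W},\qquad\sigma^2:=D^2+\frac{2(C+W\bar\epsilon)}\gamma=\frac{2W}\gamma\big(\beta(D)+\bar\epsilon\big).
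$$

**Corollary 2.** *Under (2.6), the following hold.*

*a) $B^\top\mathbb E\bar y$ is a $(\beta(D)+\bar\epsilon)$-subgradient of $V$ at $u$.*

*b) $\mathbb E\|y_n-y_*\|^2\le\sigma^2$ for all $n\le N$, and $\mathbb E\|\bar y-y_*\|^2\le\sigma^2$.*

*c) If $\beta(\|y_0\|)+\bar\epsilon\le\epsilon$ and $W/\gamma\ge(4D+2)/\epsilon$, then, with $\delta:=\gamma(y_0-y_N)/W$,*

$$
\mathbb E[h(\bar x)+v(\bar x)]-V(u)\le\epsilon,\qquad A\bar x-r-\delta\in K,\qquad\mathbb E\|\delta\|\le\epsilon .
$$

*Proof.* Let $\hat y:=\mathbb E\bar y\in K_*$. Since $L$ is convex in $x$ and affine in $y$, (2.7) with $n=N$ gives

$$
\mathbb EL(\bar x,y)-L(x,\hat y)\le\beta(\|y-y_0\|)+\bar\epsilon .\tag{2.9}
$$

a) Take $y=y_*$, and let $x$ be feasible for (1.1) with $u'$ in place of $u$. Then $\langle\hat y,b+Bu'-Ax\rangle\le0$, so (2.1) and (2.9) imply

$$
V(u)-\beta(D)-\bar\epsilon\le L(x,\hat y)\le h(x)+v(x)-\langle B^\top\hat y,u'-u\rangle .
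$$

Minimizing over such $x$ proves a).

b) Take $(x,y)=(x_*,y_*)$ in (2.7). The sum is nonnegative by (2.1), which gives the bound for $y_n$. The bound for $\bar y$ follows by convexity.

c) The objective bound is (2.9) at $(x_*,0)$, together with (2.1). Optimality in (2.4) gives

$$
Ax_k-r+\eta_k(y_k-y_{k-1})\in(K_*)_*=K .
$$

Averaging with weights $w_k/W$ yields $A\bar x-r-\delta\in K$. Finally, put $\kappa=\gamma/W$. Since $C/W+\bar\epsilon\le\epsilon$, we have $\sigma\le D+\sqrt{2\epsilon/\kappa}$. By b),

$$
\mathbb E\|\delta\|\le\kappa(D+\sigma)\le2\kappa D+\sqrt{2\kappa\epsilon}\le\kappa(2D+1)+\epsilon/2\le\epsilon .\qquad∎
$$

### 2.4 Convergence analysis

We now pass from one stage to all of them. Put

$$
\epsilon':=\epsilon/T,\qquad D_t:=\|y_*^t-y_0^t\|,\qquad R_1:=\|y_0^1\|,\qquad R_t:=D_t\quad(t\ge2).
$$

In a call at stage $t$, the quantities $C$, $\beta$ and $\sigma=\sigma_t$ are formed with $M=M_{t+1}$ and $\bar\epsilon=(T-t)\epsilon'$.

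**Lemma 3.** *Suppose that every call satisfies (2.6), and that*

$$
\beta(R_t)\le\epsilon'\ \text{ at every stage }t,\qquad W/\gamma\ge(4D_1+2)/\epsilon\ \text{ at stage }1.\tag{2.10}
$$

*a) If (2.5) holds, then DSA returns an $\epsilon$-solution.*

*b) Condition (2.5) holds if $M_T,\dots,M_2$ are chosen, in this order, so that*

$$
M_t\ge\ell_{t-1}+\sup_{u\in X^{t-1}}\Big(\mathbb E\big[\|B^t\|^2(\|y_*^t\|+\sigma_t)^2\mid\xi^{[t-1]}\big]\Big)^{1/2}.\tag{2.11}
$$

*Moreover, $\sigma_t^2\le2W\epsilon/\gamma$ for $t\ge2$.*

*Proof.* Under either (2.5) or (2.11), we show by backward induction that $\mathcal G^{t+1}$ is a $((T-t)\epsilon',M_{t+1})$-oracle for $v^{t+1}$. For $t=T$, both $\mathcal G^{t+1}$ and $v^{t+1}$ vanish.

Suppose the claim holds for some $t\ge2$, and apply Corollary 2 with $u$ and $\xi^{[t]}$ fixed. Its part b) and Minkowski's inequality show that (2.11) implies (2.5) at index $t$. Its part a) gives, for all $u'\in X^{t-1}$,

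$$
V^t(u',\xi^{[t]})\ge V^t(u,\xi^{[t]})+\big\langle\mathbb E[(B^t)^\top\bar y^t\mid\xi^{[t]}],u'-u\big\rangle-(T-t+1)\epsilon'.
$$

Take the expectation given $\xi^{[t-1]}$ and add the subgradient inequality for $F^{t-1}$. This proves the claim for $t-1$.

At stage 1, Corollary 2c) now gives (1.3). The bound on $\sigma_t$ follows from $\beta(D_t)+\bar\epsilon\le\epsilon$. ∎

It remains to insert the stepsizes. For convex objectives, those of [6] are

$$
w_k=1,\qquad\eta_k=\eta=\begin{cases}\sqrt2\,a_t,&t\in\{1,T\},\\ \sqrt{2N_t}\,a_t,&1<t<T,\end{cases}\qquad\tau_k=\tau=\max\Big\{\frac{M_{t+1}\sqrt{3N_t}}{\Omega_t},\frac{2a_t^2}\eta\Big\}.\tag{2.12}
$$

To state orders of growth, we say that the *data are bounded* if $a_t$, $1/a_t$, $\|B^t\|$, $\|y_*^t\|$ and $\ell_t$ are bounded uniformly in $u$ and the history. Constants in $\mathcal O(\cdot)$ may depend on the problem, including $T$, but not on $\epsilon\in(0,1]$.

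**Theorem 4.** *Let the $M_t$ satisfy (2.5), and run DSA with (2.12). Suppose that $N_1\ge\sqrt2\,a_1(4D_1+2)/\epsilon$ and*

$$
N_t\ge\begin{cases}\dfrac{\sqrt2\,a_t(2\Omega_t^2+R_t^2)}{\epsilon'}+\Big(\dfrac{5M_{t+1}\Omega_t}{\epsilon'}\Big)^2,&t\in\{1,T\},\\[3mm]\Big(\dfrac{4a_t\Omega_t^2}{\epsilon'}\Big)^{2/3}+\Big(\dfrac{a_tR_t^2+5M_{t+1}\Omega_t}{\epsilon'}\Big)^2,&1<t<T.\end{cases}\tag{2.13}
$$

*Then the output is an $\epsilon$-solution. If the data are bounded, the $M_t$ can be chosen independently of $\epsilon$, with $N_t=\mathcal O(\epsilon^{-2})$ for $t<T$ and $N_T=\mathcal O(\epsilon^{-1})$. DSA then draws $\mathcal O(\epsilon^{-2(T-1)})$ scenarios, which is $\mathcal O(\epsilon^{-4})$ for $T=3$.*

*Proof.* Condition (2.6) holds with $\mu=0$ and $\gamma=\eta$, and $W=N$. Since $\sqrt3+4/\sqrt3<5$,

$$
C=\tau\Omega^2+4M^2N/\tau\le2a^2\Omega^2/\eta+5M\Omega\sqrt N .
$$

Therefore

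$$
\beta(R)\le\frac{a(2\Omega^2+R^2)}{\sqrt2\,N}+\frac{5M\Omega}{\sqrt N}\quad(t\in\{1,T\}),\qquad\beta(R)\le\frac{\sqrt2\,a\Omega^2}{N^{3/2}}+\frac{aR^2+5M\Omega}{\sqrt N}\quad(1<t<T).
$$

Write the two summands in (2.13) as $2p$ and $q^2$. After division by $\epsilon'$, these bounds read $p/N+q/\sqrt N$ and $(p/N)^{3/2}+q/\sqrt N$. As $N\ge2p+q^2$, both are at most $p/N+\frac12(1+q^2/N)\le1$. The extra condition on $N_1$ is the second half of (2.10), so Lemma 3a) applies.

Now let the data be bounded, and take the least admissible $N_t$. At the last stage $\sigma_T^2=D_T^2+2\Omega_T^2$, so (2.11) allows a constant $M_T$. If $1<t<T$ and $M_{t+1}$ is constant, then $N_t=\mathcal O(\epsilon^{-2})$. Lemma 3b) gives

$$
\sigma_t^2\le\sqrt{2N_t}\,\epsilon/a_t=\mathcal O(1),
$$

so $M_t$ can be constant too. The orders of $N_1$ and $N_T$ follow from their stated bounds. Each iteration at a stage $t<T$ draws one sample, and multiplying the iteration bounds gives the scenario count. ∎

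Two comments on the assumptions are in order. First, the guarantee (1.3) does not require bounded data. The limits $N_t$ may be random, and (2.11) involves only conditional moments. Second, the bound on $1/a_t$ can always be arranged by taking $a_t=\max\{\|A^t\|,1\}$. If one keeps $a_t=\|A^t\|$, the proof needs only a bounded conditional mean of $1/a_t$ at the middle stages. The same mean enters the constant $M_2$ of [6, Lemma 11].

## 3 Multi-stage problems with strongly convex objectives

Suppose now that each $h^t$ has modulus $\mu_t>0$. Proposition 1 and Lemma 3 already cover this case, so only the substitution changes. The stepsizes of [6] are

$$
w_k=k,\qquad\tau_k=\frac{(k-1)\mu_t}2,\qquad\eta_k=\frac\gamma k,\qquad\gamma=\begin{cases}4a_t^2/\mu_t,&t\in\{1,T\},\\4a_t^2N_t/\mu_t,&1<t<T.\end{cases}\tag{3.1}
$$

**Theorem 5.** *Let the $M_t$ satisfy (2.5), and run DSA with (3.1). Suppose that $N_1\ge4a_1\sqrt{(2D_1+1)/(\mu_1\epsilon)}$ and*

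$$
N_t\ge\begin{cases}\dfrac{2a_tR_t}{\sqrt{\mu_t\epsilon'}}+\dfrac{16M_{t+1}^2}{\mu_t\epsilon'},&t\in\{1,T\},\\[3mm]\dfrac{4a_t^2R_t^2+16M_{t+1}^2}{\mu_t\epsilon'},&1<t<T.\end{cases}\tag{3.2}
$$

*Then the output is an $\epsilon$-solution. If the data are bounded, the $M_t$ can be chosen independently of $\epsilon$, with $N_t=\mathcal O(\epsilon^{-1})$ for $t<T$ and $N_T=\mathcal O(\epsilon^{-1/2})$. DSA then draws $\mathcal O(\epsilon^{-(T-1)})$ scenarios, which is $\mathcal O(\epsilon^{-2})$ for $T=3$.*

*Proof.* Here $\tau_k+\mu=(k+1)\mu/2$, so (2.6) holds and $C\le8M^2N/\mu$. Since $W=N(N+1)/2\ge N^2/2$,

$$
\beta(R)\le\frac{\gamma R^2}{N^2}+\frac{16M^2}{\mu N}.
$$

For $1<t<T$, this is at most $\epsilon'$ by (3.2). For $t\in\{1,T\}$, call the two summands in (3.2) $p$ and $q$. Then $\beta(R)/\epsilon'\le(p/N)^2+q/N\le1$. At stage 1 we also have $W/\gamma\ge\mu N^2/(8a^2)\ge(4D+2)/\epsilon$. Thus Lemma 3a) applies.

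For bounded data, choose the least admissible $N_t$ and use (2.11) backwards. We have $\sigma_T=D_T$, so $M_T$ can be constant. If $1<t<T$ and $M_{t+1}$ is constant, then $N_t=\mathcal O(\epsilon^{-1})$ and

$$
\sigma_t^2\le(N_t+1)\mu_t\epsilon/(4a_t^2)=\mathcal O(1).
$$

Hence $M_t$ can be constant. The scenario count is again the product of the bounds on $N_1,\dots,N_{T-1}$. ∎

Note that $\tau_1=0$ in (3.1). The estimates of [6, Theorem 14] divide by $\tau_k$, so they do not literally apply to these stepsizes when $M>0$. Proposition 1 divides by $\tau_k+\mu$ and covers the first step as well.

## 4 The original iteration limits

We check here that Theorems 4 and 5 contain the main theorems of [6], including their constants. By our scaling of the norm, the quantities $\|A^t\|/\sqrt{\alpha_t}$ and $M_{t+1}/\sqrt{\alpha_t}$ of that paper are our $a_t$ and $M_{t+1}$, where $\alpha_t$ is the modulus of $\omega$ before scaling. With stage indices omitted, the limits in [6, Theorems 12, 19 and 22] are at least the following. For $t=1$, the limit is a maximum of two entries.

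| Stage | Convex | Strongly convex |
|---|---|---|
| $t=T$ | $\sqrt2a(2\Omega^2+R^2)/\epsilon'$ | $\sqrt8\,aR/\sqrt{\mu\epsilon'}$ |
| $1<t<T$ | $(4\sqrt2a\Omega^2/\epsilon')^{2/3}+\big((2aR^2+8\sqrt3M\Omega)/\epsilon'\big)^2$ | $(8a^2R^2+24M^2)/(\mu\epsilon')$ |
| $t=1$, first entry | $2\sqrt2a(2\Omega^2+R^2)/\epsilon'+(8\sqrt3M\Omega/\epsilon')^2$ | $4aR/\sqrt{\mu\epsilon'}+24M^2/(\mu\epsilon')$ |
| $t=1$, second entry | $a(6\sqrt2D+13)/\epsilon$ | $a(4\sqrt{3D}+8)/\sqrt{\mu\epsilon}$ |

Each entry dominates our corresponding requirement term by term; for the last one, use $\sqrt{2D+1}\le\sqrt{2D}+1$. The limits of [6] have the same orders in $\epsilon$ as ours, so our construction of constant $M_t$ applies to them too.

The table contains one correction. In the first summand of the convex middle-stage limit, Lemmas 11 and 21 of [6] print $\Omega$, whereas Corollary 7 of [6], from which they are derived, has $\Omega^2$. The following example shows that the square is needed.

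**Example.** Take three deterministic stages with $X^t=[-\lambda,\lambda]$, $\omega(x)=x^2/2$, $A^t=1$, $b^t=0$, $F^t=0$ and $(x_0^t,y_0^t)=(\lambda,0)$. Let $h^1(x)=x^2/2$, and let the later costs vanish. Set $K^1=K^3=\mathbb R$, $K^2=\{0\}$, $B^2=1$ and $B^3=0$. The optimal value is $0$, we may take $y_*^t=0$ and $M_3=0$, and $\Omega=\sqrt2\lambda$.

For $\epsilon=24\lambda$, the uncorrected formula gives $N_2=1$. The second stage then returns $(u-\lambda)/\sqrt2$, which is the derivative of $g(u)=(u-\lambda)^2/(2\sqrt2)$. By Corollary 2c) with $v=g$, the output $\bar x$ minimizes $h^1+g$ to within $\epsilon$. By strong convexity, it lies within $\sqrt{48\lambda}$ of the minimizer $\lambda/(1+\sqrt2)$. Its true cost $\bar x^2/2$ therefore grows like $\lambda^2$, and exceeds $\epsilon$ for large $\lambda$.

## 5 Conclusion

The convergence guarantees of DSA follow from the single inequality (2.7). Testing it at $(x,y_*)$ bounds the bias passed to the preceding stage, testing it at $(x_*,y_*)$ bounds the multipliers and the infeasibility, and testing it at $(x_*,0)$ bounds the objective error. One backward induction then gives the results of Lan and Zhou for every number of stages, with dependent data, general prox-functions, and convex or strongly convex costs.
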